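# Can Logarithmic Depth Replace Precision Without Negation?

Claude

*Autonomous unpublished manuscript*

## Polynomial-Size Monotone Formulas for Weighted Threshold Functions

### Abstract

How much depth is needed to replace a threshold gate with arbitrary nonnegative weights by two-input AND and OR gates? Beimel and Weinreb obtained depth $O(\log^2 n)$, and hence formulas of size $n^{O(\log n)}$, leaving polynomial size open. We prove that depth $O(\log n)$ suffices, which is optimal, and construct the formula in polynomial time. The proof runs a search that exchanges a constant number of bits per step and keeps the omitted information in an exact integer carry. The carries telescope, so one final comparison audits the whole search. Consequently, every weighted threshold access structure has a perfect linear secret-sharing scheme with polynomial-size shares. We also show that minimum knapsack has a polynomial-size linear relaxation, independent of the objective, with integrality gap $1+\varepsilon$ for every fixed $\varepsilon>0$.

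## At a Glance: Master Law and Central Claims

**Master law.** For all real weights $w_1,\dots,w_n\ge0$ and every threshold $T$,

$$
\boxed{\ \text{the function }\mathbf 1[\,w\cdot x\ge T\,]\text{ on }\{0,1\}^n\text{ has monotone formula depth }O(\log n).\ }
$$

The implied constant is absolute.

**Three central claims.**

1. **Precision costs only a constant factor in depth.** Weighted thresholds need the same order of monotone depth as unweighted majority (Theorem 7).
2. **Weighted secret sharing is efficient.** No computational assumption or gap between authorized and unauthorized weights is needed (Corollary 9).
3. **Minimum knapsack has an approximation scheme by linear relaxations.** One relaxation of size $n^{O(\varepsilon^{-4})}$ serves all nonnegative objectives (Theorem 10).

**Reading paths.** The core argument is in Sections 3–5. Section 6 uses only the statement of Theorem 7.

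## 1. Introduction

A threshold gate on $n$ bits may require integer weights with $\Theta(n\log n)$ binary digits [15]. When negation is allowed, one extra layer of gates with small weights removes this precision [12]. That simulation uses modular arithmetic, and it is nonmonotone even when all the original weights are positive. This matters in secret sharing and linear programming, where the standard constructions from formulas need monotonicity. The resulting question is:

> *Does every threshold function with nonnegative weights have a monotone formula of polynomial size?*

Here a *monotone formula* is a binary tree of AND and OR gates whose leaves are variables or constants. For polynomially bounded weights, the answer is yes by the constructions for majority [1, 22]. For general weights, the best bound known to us is $n^{O(\log n)}$, due to Beimel and Weinreb [4].

### 1.1 Three notions of replacement

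A weighted threshold can be replaced by a Boolean computation, by a secret-sharing scheme, or by a linear relaxation of its accepting set. We improve all three.

| Replacement | Earlier bound | This paper |
|---|---|---|
| Monotone formula | depth $O(\log^2n)$, size $n^{O(\log n)}$ [4] | depth $O(\log n)$, size $n^{O(1)}$ |
| Perfect secret sharing | share size $n^{O(\log n)}$ [4] | share size $n^{O(1)}$ |
| Minimum-knapsack relaxation, fixed $\varepsilon$ | gap $2+\varepsilon$, size $n^{O(\log n)}$ [3] | gap $1+\varepsilon$, size $n^{O(1)}$ |

### 1.2 Why a carry changes the answer

A carry plays an analogous role in Soltanalian's analysis of quantized residual networks [21]. There, rounding the whole state at each of $D$ steps incurs the rounding penalty $D$ times. Quantizing increments and retaining a carry gives an exact conservation law, and the penalty is paid once.

The bound $O(\log^2n)$ has a similar origin. Formula depth equals the communication needed by two players to find a coordinate separating an accepted input from a rejected one [17]. Binary search over the digits of the weights takes $O(\log n)$ steps, and each step transmits a full $O(\log n)$-bit state.

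Our players transmit only a seven-bit residue each per step. The untransmitted high part is an integer carry, held as the difference of two private numbers. They proceed as if every carry were zero. If the final inspection finds a positive carry, a telescoping sum locates a step at which the carry grew too quickly. That step also leads to a separating coordinate, so the search never has to be repeated.

**Road map.** Section 2 discusses earlier work. Section 3 reduces the problem to finding either the last zero of a piecewise linear function or a failure of its convexity. Section 4 gives the search and its audit, and Section 5 assembles the formula. Section 6 treats minimum knapsack, and Section 7 states the limitations.

## 2. Related Work and Novelty Boundary

### 2.1 Depth and weight size

Goldmann, Håstad, and Razborov [12] simulated large weights by small ones in constant depth. Goldmann and Karpinski [13] made the simulation explicit and asked for a monotone version. Chen, Oliveira, and Servedio [9] showed that monotone majority circuits of constant depth and polynomial size cannot provide one.

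Beimel and Weinreb [4] constructed polynomial-size monotone circuits of logarithmic depth with *unbounded* fan-in. These give quasipolynomial formulas and perfect secret-sharing schemes, and polynomial schemes under cryptographic assumptions.

### 2.2 Communication and low-bit search

We use the correspondence of Karchmer and Wigderson [17], in a form that makes the construction explicit. Truncating weights to their leading digits is standard in this subject [4, 12, 19]. Our search combines step doubling [6] with the progress principle of the discrete Newton method: each step reduces either a value or a slope [20]. Quantizers with an adaptive scale are familiar from feedback control [8].

### 2.3 Knapsack relaxations

Bienstock and McClosky [7] obtained gap $1+\varepsilon$ for minimum knapsack with a relaxation that depends on the objective. Bazzi, Fiorini, Huang, and Svensson [3] obtained an objective-independent relaxation with gap $2+\varepsilon$ and quasipolynomial size. We borrow their use of threshold functions restricted to the heavy items. We also use the action of formulas on polytopes introduced by Fiorini, Huynh, and Weltge [10].

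**Summary of the boundary.** The tools above are borrowed. The new steps are the reduction to a convex potential, the audit of a low-bit search through its carries, and the analysis giving gap $1+\varepsilon$. Our carry has an analogue in [21], but we use none of its theorems.

## 3. From Weights to a Convex Potential

Throughout Sections 3 and 4, fix a nonconstant function $f(x)=\mathbf 1[w\cdot x\ge T]$ with integers $0\le w_j<2^L$ and $0<T<2^L$. Put $N=n+L$. All implied constants are absolute.

We use the following consequence of the sorting networks of Ajtai, Komlós, and Szemerédi [1].

**Counting theorem.** *For $m\ge2$ and any integer $s$, the function "at least $s$ of $m$ inputs equal one" has a monotone formula of depth $O(\log m)$, constructible in time $m^{O(1)}$.*

### 3.1 Claims, announcements, and comparisons

We build a tree whose nodes carry *claims* by Alice about an input $x\in f^{-1}(1)$ and by Bob about an input $y\in f^{-1}(0)$. Children inherit all claims.

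A monotone formula is *valid* at a node if it accepts every $x\in f^{-1}(1)$ satisfying Alice's claims and rejects every $y\in f^{-1}(0)$ satisfying Bob's. The root has no claims, so a formula valid there computes $f$. A node *closes at cost $C$* if it has a valid formula of depth at most $C$.

There are two moves.

- **Announcement.** One player names the value of a function of that player's input. There is one child for each of the $m$ values in a prescribed range, carrying the corresponding claim.
- **Comparison.** Let $u_i(x)$ and $v_i(y)$, for $i\in I$, be integer-valued functions bounded in absolute value by an integer $M\ge1$. Suppose that, for a known integer $s$, Alice's claims imply $\sum_i u_i\ge s$ and Bob's imply $\sum_i v_i<s$. There is a child for each $i\in I$ and each integer $-M<\tau\le M$. At that child Alice claims $u_i\ge\tau$ and Bob claims $v_i<\tau$.

**Lemma 1 (Cost of a move).** *Valid formulas at all children give a valid formula at the parent. The additional depth is $\lceil\log_2m\rceil$ for an announcement and $O(\log(2M|I|))$ for a comparison.*

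**Proof.** For an announcement, take the OR of the children if Alice speaks and the AND if Bob speaks.

For a comparison, require at least $s+M|I|$ children to accept. An input $x$ satisfying Alice's claims is accepted by at least $\sum_i(u_i(x)+M)$ children. An input $y$ satisfying Bob's claims is accepted by at most $\sum_i(v_i(y)+M)$ children. Now apply the counting theorem. ∎

### 3.2 Truncated weights and the potential

For $0\le i\le L$, define

$$
w_j^{(i)}=\lfloor w_j/2^{L-i}\rfloor,\qquad T^{(i)}=\lfloor T/2^{L-i}\rfloor,
$$

$$
A_i=w^{(i)}\cdot x-T^{(i)},\qquad B_i=w^{(i)}\cdot y-T^{(i)}.
$$

Each rounding loses less than one, so $w\cdot x\ge T$ gives $A_i\ge-n$. The integer $w^{(i)}\cdot y$ is less than $T/2^{L-i}$, so $B_i\le0$. Clip the other side of each sequence by setting

$$
a_i=\min(A_i,1),\qquad b_i=\max(B_i,-n-1),\qquad e_i=a_i-b_i.
$$

Then

$$
-n\le a_i\le1,\qquad -n-1\le b_i\le0,\qquad a_0=b_0=0,\qquad a_L\ge0>b_L. \tag{1}
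$$

For real $q$, define

$$
F_A(q)=\sum_{i=1}^L(q-i)_+\,a_i,\qquad F_B(q)=\sum_{i=1}^L(q-i)_+\,b_i,\qquad F=F_A-F_B.
$$

The function $F_A$ has the following properties, as does $F_B$ with $b_i$ in place of $a_i$:

$$
\begin{gathered}
F_A=0\text{ on }(-\infty,1],\qquad F_A(\mathbb Z)\subseteq\mathbb Z,\qquad F_A\text{ is affine on each }[i,i+1],\\
F_A(i-1)-2F_A(i)+F_A(i+1)=a_i\qquad(0\le i\le L).
\end{gathered} \tag{2}
$$

Thus $F$ is convex exactly when every $e_i$ is nonnegative.

Put $J=\lceil\log_{5/4}(4N^3)\rceil$ and $g=2J+1$. All evaluation points will lie in the grid

$$
\mathcal Q=2^{-g}\mathbb Z\cap[-2L,L+1].
$$

On this grid, $F_A$ and $F_B$ take values in $2^{-g}\mathbb Z\cap[-N^3,N^3]$. To *inspect* a point $q$ means that the players announce $F_A(q)$ and $F_B(q)$. This costs $O(\log N)$. We regard $0$ and $1$ as inspected from the start.

**Consistency convention.** After each announcement, we test the speaker's announced numbers against (1), (2), and that speaker's earlier claims. A test is applied once all the values $a_i,F_A(q)$, or $b_i,F_B(q)$, that it involves have been announced.

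If Alice fails a test, no input satisfies her claims, and the constant $0$ is valid. If Bob fails, the constant $1$ is valid. We therefore consider only branches on which all tests pass. Every case distinction below concerns announced numbers, and we never need to decide whether actual inputs realize a branch.

### 3.3 Two ways to close a node

**Lemma 2 (Sign witness).** *A node closes at cost $O(\log N)$ if its announced values show, for some $i$, that*

$$
e_i<0\qquad\text{or}\qquad e_i=0<e_{i+1}.
$$

**Proof.** In the second case put $d=1$. In the first case $i<L$ by (1), and we put $d=\min\{L-i,\lceil\log_2(n+1)\rceil\}$. The players announce $a_{i+d}$ and $b_{i+d}$. Then

$$
e_{i+d}-2^de_i>0. \tag{3}
$$

This is immediate in the second case. In the first, either $i+d=L$ and $e_L>0$, or $2^d>n$ and $e_{i+d}\ge-n$.

Since $-n\le a_i\le b_i\le0$, neither value at index $i$ was clipped. Alice's claims therefore imply $A_i=a_i$ and $A_{i+d}\ge a_{i+d}$. Bob's imply $B_i=b_i$ and $B_{i+d}\le b_{i+d}$. Put

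$$
\omega=w^{(i+d)}-2^dw^{(i)},\qquad s=a_{i+d}-2^da_i+T^{(i+d)}-2^dT^{(i)}.
$$

Alice's claims imply $\omega\cdot x\ge s$, and by (3) Bob's imply $\omega\cdot y<s$. The entries of $\omega$ are integers with $0\le\omega_j<2^d\le2n$. Repeating variable $j$ exactly $\omega_j$ times and applying the counting theorem gives a valid formula. ∎

For $q_1<q_2<q_3$, write

$$
\Lambda(F)=(q_3-q_2)F(q_1)-(q_3-q_1)F(q_2)+(q_2-q_1)F(q_3).
$$

A *violation* is a triple of inspected points for which the announced values give $\Lambda(F)<0$.

**Lemma 3 (Convexity witness).** *A node with a violation closes at cost $O(\log N)$.*

**Proof.** Put $k_i=4^g\Lambda\big((\,\cdot-i)_+\big)$. These are integers of size $N^{O(1)}$, and they are nonnegative because $(\,\cdot-i)_+$ is convex.

Let $u_i=-k_ia_i$ and $v_i=-k_ib_i$. The claims determine both sums, and

$$
\sum_i u_i=-4^g\Lambda(F_A)>-4^g\Lambda(F_B)=\sum_i v_i.
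$$

Make a comparison. At the child $(i,\tau)$, have the players announce $a_i$ and $b_i$. Consistency gives $-k_ia_i\ge\tau>-k_ib_i$, so $e_i<0$. Apply Lemma 2. ∎

**Structural consequence.** Whenever an inspection produces a violation, the node closes. Otherwise, since $F$ vanishes at $0$, at $1$, and at every inspected point below $1$,

$$
F\text{ is convex, nonnegative, and nondecreasing on the inspected points.} \tag{4}
$$

We can afford only a constant number of inspections on each branch.

## 4. Low-Bit Search with an Exact Carry

### 4.1 The search

The players announce $a_L,b_L$ and inspect $L-1,L,L+1$. Unless there is a violation, (2), (4), and $e_L\ge1$ give $F(L+1)\ge1$.

The search maintains an *anchor* $p$, an estimate $U$ of $F(p)$, and a step $h$. All three are determined by the announcements. Initially,

$$
p=L+1,\qquad U=F(L+1),\qquad h=\tfrac12.
$$

Put $K=128$. While $U>1/2$, perform the following round.

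1. Set the *probe* $q=p-h$ and the *unit* $\eta=U/100$.
2. Let $\alpha=\lfloor F_A(q)/\eta\rfloor$ and $\beta=\lfloor F_B(q)/\eta\rfloor$. Alice announces $\alpha\bmod K$ and Bob announces $\beta\bmod K$. If $q\le1$, both residues are set to zero without announcement.
3. Compute the *reading* $r=(\alpha-\beta)\bmod K\in\{0,\dots,K-1\}$ and act as follows.

| Reading | Action |
|---|---|
| $r>80$ | **Double:** replace $h$ by $2h$. |
| $50\le r\le80$ | **Move:** replace $(p,U,h)$ by $(q,\ r\eta,\ h/4)$. |
| $r<50$ | **Alarm:** stop the search. |

**Lemma 4 (Search cost).** *On every branch, the search has $O(\log N)$ rounds and total cost $O(\log N)$. Every probe lies in $\mathcal Q$.*

**Proof.** Initially $U\le2N^3$, and each move multiplies $U$ by at most $4/5$. Hence there are at most $J$ moves.

A doubling requires $q>1$, and thus $h<L$. So $h<2L$ at all times. After $D$ doublings we have $h\ge2^{D-2J-1}$, which gives $D\le2J+\log_2(4L)$. Each round costs at most $14$.

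Every step is a power of two and is at least $2^{-g}$. Every anchor lies in $(1,L+1]$. Therefore all probes lie in $\mathcal Q$. ∎

This bound holds whether or not the estimates are correct.

### 4.2 Conservation and audit

Let $p_0>p_1>\cdots$ be the anchors. Let $U_j$ be the estimate at $p_j$, and put $\eta_j=U_j/100$. For $j\ge1$, let $\alpha_j,\beta_j,r_j$ be the quantities in the round that created $p_j$. That round used the unit $\eta_{j-1}$, and

$$
U_j=r_j\eta_{j-1},\qquad \eta_{j-1}\le2\eta_j.
$$

Define private integers

$$
z_j^A=\lfloor\alpha_j/K\rfloor,\qquad z_j^B=\lfloor(\beta_j+r_j)/K\rfloor,\qquad z_0^A=z_0^B=0.
$$

The *carry* is $z_j=z_j^A-z_j^B$. The announced residues give $\alpha_j\equiv\beta_j+r_j\pmod K$, and hence the exact conservation law

$$
\alpha_j-\beta_j=r_j+Kz_j\qquad(j\ge1). \tag{5}
$$

Removing the two floors in $\alpha_j$ and $\beta_j$ gives

$$
\big|F(p_j)-U_j-K\eta_{j-1}z_j\big|<\eta_{j-1}. \tag{6}
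$$

By the consistency convention, (5) and (6) hold for the announced values at every inspected anchor. They have four consequences:

$$
\begin{aligned}
z_j<0&\ \Longrightarrow\ F(p_j)<0,\\
z_j=0&\ \Longrightarrow\ 98\eta_j<F(p_j)<102\eta_j,\\
z_j\ge0&\ \Longrightarrow\ F(p_j)<(102+2Kz_j)\eta_j,\\
\text{and always}&\qquad F(p_{j+1})>(49+Kz_{j+1})\eta_j.
\end{aligned} \tag{7}
$$

The first holds because $z_j<0$ forces $\alpha_j<\beta_j$. The others follow from (6), $\eta_{j-1}\le2\eta_j$, and $r_{j+1}\ge50$. All four also hold for $j=0$, where $F(p_0)=100\eta_0$.

**Lemma 5 (Carry audit).** *If an inspected anchor $p_k$ has $z_k>0$, the node closes at cost $O(\log N)$.*

**Proof.** For $0\le j<k$, put

$$
u_j=2^{k-1-j}\big(z_{j+1}^A-2z_j^A\big),\qquad v_j=2^{k-1-j}\big(z_{j+1}^B-2z_j^B\big).
$$

We have $k\le J$, and every unit used in the search exceeds $1/200$. These integers therefore have size $N^{O(1)}$. Their sums telescope:

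$$
\sum_j u_j=z_k^A>z_k^B=\sum_j v_j.
$$

Both sums are determined by the inspection of $p_k$, so a comparison is available at cost $O(\log N)$.

At the child $(j,\tau)$, inspect $p_j$ and $p_{j+1}$. Consistency gives $u_j>v_j$, that is, $z_{j+1}\ge2z_j+1$. If $z_j<0$, then $F(p_j)<0$. If $z_j\ge0$, then (7) gives

$$
F(p_{j+1})>(49+K+2Kz_j)\eta_j>(102+2Kz_j)\eta_j>F(p_j),
$$

although $p_{j+1}<p_j$. In both cases (4) fails. There is thus a violation, and Lemma 3 applies. ∎

### 4.3 Every outcome closes

**Proposition 6 (Closing the search).** *Every node at which the search stops closes at cost $O(\log N)$.*

**Proof.** Inspect the last two anchors and the last two probes, as far as they exist. By Lemma 3 we may assume (4). By (7), neither inspected anchor then has negative carry. By Lemma 5 we may assume that both have carry zero. For the current anchor $p$ and $\eta=U/100$, this gives

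$$
98\eta<F(p)<102\eta. \tag{8}
$$

*Step 1: the search did not end in an alarm.* Suppose that it did, at the probe $q=p-h$. By (4) and (8), $0\le F(q)<102\eta$. In the last round we therefore had $0\le\alpha-\beta<K$. It follows that $\alpha-\beta=r\le49$, and so

$$
F(q)<50\eta. \tag{9}
$$

There are three possibilities.

- *This was the first round.* Then $q=L+1/2$. By (2) and (4),
$$F(q)=\tfrac12\big(F(L)+F(L+1)\big)\ge U/2=50\eta.$$

- *The preceding round was a doubling.* Its probe was $q'=p-h/2$, its unit was $\eta$, and its reading was at least $81$. Since $F(q')\ge0$, the integer $\alpha-\beta$ in that round was nonnegative, and hence at least $81$. Thus $F(q')>80\eta$. Convexity gives
$$F(q)\ge2F(q')-F(p)>58\eta.$$

- *The preceding round was a move.* The previous anchor was $p'=p+4h$. Its carry is zero and its unit was at most $2\eta$, so $F(p')<204\eta$. Convexity gives
$$F(q)\ge\tfrac14\big(5F(p)-F(p')\big)>71\eta.$$

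Each possibility contradicts (9).

*Step 2: a small estimate gives a sign witness.* The search therefore stopped with $0<U\le1/2$. By (8), $0<F(p)<1$. At least one move occurred, so $i=\lfloor p\rfloor$ satisfies $1\le i\le L$.

Inspect $i-2,i-1,i,i+1$, and have the players announce $a_{i-1},a_i,b_{i-1},b_i$. If there is a violation, apply Lemma 3. Otherwise (4) and integrality give

$$
F(i-2)=F(i-1)=F(i)=0<F(i+1).
$$

By (2), $e_{i-1}=0<e_i$, and Lemma 2 applies. ∎

**Arithmetic consequence.** Each branch contains $O(\log N)$ announcements of constant cost and only $O(1)$ operations of cost $O(\log N)$. The number of search steps and the word length are added, whereas binary search multiplies them.

## 5. The Integrated Depth Theorem

**Theorem 7 (Logarithmic depth for arbitrary weights).** *There is an absolute constant $C$ such that, for all $n\ge2$, $w\in\mathbb R_{\ge0}^n$, and $T\in\mathbb R$, the function $\mathbf 1[w\cdot x\ge T]$ has a monotone formula of depth at most $C\log_2n$, and hence with at most $n^C$ leaves. For rational $w$ and $T$, the formula can be constructed in deterministic polynomial time.*

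**Proof.** We may assume that the function is nonconstant, so $T>0$. We may also assume that the data are rational: lower $T$ slightly so that no input lies on the threshold, and then perturb.

We use the theorem of Frank and Tardos [11]. Given $v\in\mathbb Q^d$ and a positive integer $M$, it finds in polynomial time a vector $v'\in\mathbb Z^d$ with $\|v'\|_\infty\le2^{4d^3}M^{d(d+2)}$ such that $v\cdot\xi$ and $v'\cdot\xi$ have the same sign for every $\xi\in\mathbb Z^d$ with $\|\xi\|_1<M$.

Apply this to $v=(w,T)$ with $M=n+2$. The function and the signs of all entries are preserved. We are now in the setting of Section 3 with $L=O(n^3)$.

The initial announcements cost $O(\log N)$. If they show a violation, use Lemma 3. Otherwise use Lemma 4 and Proposition 6. By Lemma 1, the root closes at cost $O(\log N)=O(\log n)$.

The tree has polynomially many nodes. At each node, the consistency tests and the next move are determined by arithmetic on announced numbers. The counting formulas are constructible in polynomial time, so the whole formula is too. ∎

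The depth is optimal up to the constant, since a function depending on all $n$ variables needs depth at least $\log_2n$.

**Corollary 8 (Unbounded fan-in).** *Every such function has a polynomial-size monotone circuit of unbounded fan-in AND and OR gates with depth $O(\log n/\log\log n)$.*

**Proof.** For $n\ge4$, cut the formula into layers of height $\lfloor\log_2\log_2n\rfloor$. Each piece has at most $\log_2n$ inputs, so it has a monotone disjunctive normal form with at most $n$ terms. ∎

This improves the depth $O(\log n)$ of [4]. It is optimal, because polynomial-size circuits for majority need depth $\Omega(\log n/\log\log n)$ even with negations [14].

**Corollary 9 (Weighted secret sharing).** *Every nontrivial weighted threshold access structure on $n$ parties has a perfect linear secret-sharing scheme over any finite abelian group, with $n^{O(1)}$ group elements in all shares together. For rational data, sharing and reconstruction take polynomial time, counting group operations and uniform sampling at unit cost.*

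**Proof.** The construction of Benaloh and Leichter [5] turns a monotone formula into a perfect scheme with one group element per leaf. It copies the current value at an OR gate and splits it into two random summands at an AND gate. Apply it to the formula of Theorem 7 after eliminating constants. ∎

## 6. Specialization to Minimum Knapsack

Let $w_1\ge\cdots\ge w_n>0$, with $n\ge2$, and suppose that

$$
X=\{x\in\{0,1\}^n:w\cdot x\ge T\}
$$

is nonempty. The *size* of a polytope is the least number of inequalities in a linear system that projects onto it.

**Theorem 10 (Objective-independent approximation scheme).** *For every $0<\varepsilon\le1$, there is a polytope $P$ of size $n^{O(\varepsilon^{-4})}$ with $X\subseteq P\subseteq[0,1]^n$ such that*

$$
\min_{x\in X}c\cdot x\le(1+\varepsilon)\min_{x\in P}c\cdot x\qquad\text{for every }c\in\mathbb R^n_{\ge0}.
$$

### 6.1 The relaxation

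Following [10], let a monotone formula $\varphi$ act on a polytope $Q\subseteq[0,1]^n$. A leaf $x_i$ gives $Q\cap\{x_i=1\}$, and the constants $0$ and $1$ give $\varnothing$ and $Q$. An AND gate takes the intersection, and an OR gate takes the convex hull of the union.

Induction on the formula gives two facts:

- The polytope $\varphi(Q)$ lies in $Q$ and contains every Boolean point of $Q$ accepted by $\varphi$.
- If $\varphi$ rejects the indicator of a set $S$, then $\varphi(Q)$ lies in the convex hull of the sets $Q\cap\{x_i=1\}$, where $i\notin S$ ranges over the variables of $\varphi$.

Use Theorem 7 to choose a formula $\varphi$ for $X$. For $0\le k<n$ and $0\le j\le n+1$, also choose a formula $\varphi_{k,j}$ in the variables $x_1,\dots,x_k$ for the threshold condition

$$
\sum_{i\le k}w_ix_i>T-jw_{k+1}.
$$

Let $\mathcal N(Q)$ be the intersection of $\varphi(Q)$ with all polytopes of the following two forms:

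$$
\operatorname{conv}\big((Q\cap\{x_i=0\})\cup(Q\cap\{x_i=1\})\big), \tag{10}
$$

$$
\operatorname{conv}\Big(\varphi_{k,j}(Q)\ \cup\ \Big(Q\cap\Big\{\sum_{i>k}w_ix_i\ge jw_{k+1}\Big\}\Big)\Big). \tag{11}
$$

If $X\subseteq Q$, then $X\subseteq\mathcal N(Q)\subseteq Q$. Sizes are subadditive under intersection, and subadditive up to an additive constant under the convex hull of a union [2]. Hence $Q_t=\mathcal N^t([0,1]^n)$ has size $n^{O(t)}$ for $t\ge1$.

Below, $w(S)$ and $c(S)$ denote sums over $S$.

**Lemma 11 (Heavy–light split).** *Let $k<n$ and $S\subseteq\{1,\dots,k\}$ with $w(S)<T$. Every point of $\mathcal N(Q)$ is a convex combination of points $y\in Q$, each satisfying one of the following:*

1. *$y_i=1$ for some $i\le k$ outside $S$;*
2. *$\sum_{i>k}w_iy_i\ge T-w(S)-w_{k+1}$.*

**Proof.** Use (11) with $j=\min\{n+1,\lfloor(T-w(S))/w_{k+1}\rfloor\}$. The formula $\varphi_{k,j}$ rejects $S$, so its part decomposes into points of type 1. The other part is empty if $j=n+1$, and otherwise consists of points of type 2. ∎

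### 6.2 The integrality gap

**Proof of Theorem 10.** Put

$$
m=\lceil8/\varepsilon\rceil,\qquad \rho=1/m,\qquad \delta=1/m^2,\qquad \ell=8m^3.
$$

Take $P=Q_{m(\ell+1)}$, which has the stated size. Fix $c\ge0$. The claim is trivial if the integer optimum is zero, so normalize that optimum to one.

Call item $i$ *expensive* if $c_i\ge\rho$, and *cheap* otherwise. Let $\gamma(d,t)$ be the infimum of $c\cdot x$ over the points of $Q_t$ having at least $d$ expensive coordinates equal to one, with $\inf\varnothing=\infty$. Then $\gamma(m,0)\ge1$. We prove

$$
\gamma(d,t+\ell+1)\ge\Gamma-2\delta,\qquad\text{where }\Gamma=\min\{\gamma(d+1,t),\,1-2\rho\}. \tag{12}
$$

Iterating (12) $m$ times gives $\min_Pc\cdot x\ge1-4/m\ge1/(1+\varepsilon)$, as required.

Let $x\in Q_{t+\ell+1}$ equal one on a set $D$ of $d$ expensive items. Coordinates equal to zero or one keep their values in every convex decomposition inside the cube.

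If $w(D)\ge T$, then $c\cdot x\ge c(D)\ge1$. If $D$ together with all cheap items is infeasible, the constraint from $\varphi$ decomposes $x$ into points with one more expensive coordinate equal to one. In both cases (12) holds for $x$, so assume that neither occurs.

*Step 1: a greedy reference set.* Add cheap items to $D$ in nondecreasing order of $c_i/w_i$. Stop just before the item $s$ that would make the set feasible. Call the resulting set $G$, and put $\lambda=c_s/w_s$. Then

$$
w(G)<T,\qquad c(G)\ge1-c_s>1-\rho.
$$

Call item $i$ *heavy* if $\lambda w_i\ge\rho$, and *light* otherwise. The heavy items are $1,\dots,k$ for some $k<n$, because $s$ is light. Write $G_{\rm h}$ and $G_{\rm l}$ for the heavy and light parts of $G$.

The greedy order and these definitions give three facts:

- Every $i\in G\setminus D$ has $c_i\le\lambda w_i$.
- Every light $i\notin G$ has $c_i\ge\lambda w_i$.
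- Every heavy $i\notin G$ is expensive.

*Step 2: conditioning.* Start at $x$ with $E=\varnothing$. While $|E|<m$ and some $i\in G_{\rm h}\setminus E$ has current coordinate below $1-\delta$, split the current point on that coordinate using (10). Pass to one of the two parts at random, according to its weight. If the coordinate becomes zero, add $i$ to $E$. Allow at most $\ell$ steps.

The expected point remains $x$, and the final point lies in $Q_{t+1}$. Each step enlarges $E$ with conditional probability greater than $\delta$. Since $\ell\delta=8m$, the Chernoff bound shows that the process is unfinished after $\ell$ steps with probability at most

$$
\Pr[\operatorname{Bin}(\ell,\delta)<m]\le e^{-3m}\le\delta.
$$

Costs are nonnegative and $\Gamma\le1$. It therefore suffices to prove $c\cdot x'\ge\Gamma-\delta$ for each point $x'$ at which the process finishes.

*Step 3: the cost at a finishing point.* Apply Lemma 11 to $x'$ with $S=G_{\rm h}\setminus E$. All resulting points lie in $Q_t$, equal one on $D$, and vanish on $E$.

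A point of type 1 equals one at a heavy item outside $G$. That item is expensive and is not in $D$, so the point costs at least $\gamma(d+1,t)$.

For a point $y$ of type 2, the first two facts in Step 1 give

$$
\sum_{i>k}c_iy_i\ \ge\ c(G_{\rm l})+\lambda\Big(\sum_{i>k}w_iy_i-w(G_{\rm l})\Big)\ \ge\ c(G_{\rm l})+\lambda w(E)-\rho. \tag{13}
$$

The last inequality uses $T-w(S)>w(G_{\rm l})+w(E)$ and $\lambda w_{k+1}<\rho$.

If $|E|=m$, then $\lambda w(E)\ge1$. Every point of type 2 then costs at least $1-\rho$, so $c\cdot x'\ge\Gamma$.

Otherwise $x_i'\ge1-\delta$ for all $i\in S$. Since $E\subseteq G\setminus D$, we have $\lambda w(E)\ge c(E)$, and (13) gives

$$
c\cdot y\ge c(G)-\rho-\sum_{i\in S}c_i(1-y_i).
$$

The last sum is nonnegative on the cube, and its average over the whole decomposition of $x'$ is at most $\delta c(G)$. Let $\mu$ be the total weight of the points of type 2. Their contribution to $c\cdot x'$ is at least

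$$
\max\{0,\ (\mu-\delta)c(G)-\mu\rho\}\ \ge\ \mu(1-2\rho)-\delta.
$$

Adding the points of type 1 gives $c\cdot x'\ge\Gamma-\delta$. This proves (12). ∎

## 7. Discussion and Limitations

### 7.1 Where the threshold structure enters

Finding a position at which two arbitrary sequences stop agreeing is the FORK problem. For length $L$ and alphabet size $n$, it requires $\Omega(\log L\log n)$ bits of deterministic communication [16]. Our problem is easier because a negative entry $e_i$ is also a solution. By Lemma 2, such a deficit must be offset within the next $O(\log n)$ digits of the weights. This is what makes every failure of convexity useful.

### 7.2 What is not claimed

The exponent $C$ is large, and we have not optimized it. Corollary 9 settles the polynomial bound on share size but does not give a practical scheme.

Theorem 10 is polynomial for each fixed $\varepsilon$. We do not obtain size polynomial in both $n$ and $1/\varepsilon$. Its conditioning step is a standard device in the analysis of lift-and-project hierarchies; see [18] for the case of maximum knapsack.

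## 8. Conclusion

Arbitrary nonnegative weights can be removed from a threshold gate exactly, without negation, in logarithmic depth. This gives polynomial-size monotone formulas, polynomial-size weighted secret sharing, and polynomial-size relaxations of minimum knapsack with any fixed accuracy. The mechanism is the following.

> **A search can run on a constant number of bits per step when the omitted information is conserved in a carry, and an inconsistency in that carry itself yields an answer.**
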